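# A Discontinuous Transition with a Shape-Dependent Threshold for Strongly Coupled SIS Viruses on Two-Dimensional Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact $4^n$-state Markov process of two susceptible-infected-susceptible (SIS) viruses, each of which multiplies the susceptibility to the other by a factor of order $\epsilon$. The network is a square lattice wrapped into a torus with $L$ rows and $W$ columns, and agents are also infected from outside at a small positive rate. The routes of the viruses satisfy a local condition. It holds, for example, when they follow alternating undirected zigzag lines, or the same directed edges. We fix a large $\epsilon$ and let $n\to\infty$ with $L/W\to\alpha\in(0,\infty)$. We prove that the stationary prevalence jumps from nearly $0$ to nearly $1$ when the infection strength crosses a threshold, within a relative window of order $(\log n)^2/\sqrt n$. Intermediate prevalences have vanishing probability. The threshold is $\epsilon^{-1/(2+\alpha)+o(1)}$, where the $o(1)$ refers to large $\epsilon$. Consequently, two networks with the same size, local structure and spectral radius can be in opposite phases.

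## 1. Introduction

Much of the theory of epidemics on networks concerns the threshold at which an infection becomes endemic. For one SIS virus, the mean-field threshold is given by a spectral radius, and the prevalence grows continuously beyond it (Van Mieghem et al., 2009). Viruses that help each other may instead take over a population abruptly.

Gracy et al. (2022) described two interacting viruses on a two-layer network by a $4^n$-state Markov process and analyzed its mean-field approximation. Their global results require the coupling parameters that enter them to be at most one. With a coupling of $1000$, their simulations show persistent infection although both viruses are below the spectral threshold. In a well-mixed population, the mean-field equations have a bistable range once the coupling exceeds two (Chen et al., 2017). They do not say which state the Markov process selects, or whether the jump survives in low dimension.

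The available evidence points to a continuous transition in the plane. Chen et al. (2017) observed a jump on random graphs, but a continuous extinction transition on the isotropic square lattice. Simulations of the related symbiotic contact process (de Oliveira et al., 2012; Sampaio Filho et al., 2018) agree. For that process on $\mathbb Z^d$, Durrett and Yao (2020) proved extinction from a single site at the critical value, provided this value is below the single-species one. Chatterjee and Durrett (2013) proved a jump for threshold contact processes on regular trees and random regular graphs. On lattices, the method of Biskup and Chayes (2003) requires a reversible system, as Durrett (2026) points out.

Irreversible systems do have a mechanism for bistability. Toom (1980) showed that rules which erode finite islands are stable under noise. Two phases can then persist over an open set of parameters (Bennett and Grinstein, 1985), and for exponentially long times on finite tori (Berman and Simon, 1988). Panchariya and Huse (2027) study the edge of such a region. These results do not locate the stationary law of a large finite system, nor do they exclude intermediate phases.

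We settle both points for the coupled bi-virus process with strong coupling and a small outside infection rate, on tori whose routes satisfy Assumption 2 below. Our main contributions are the following.

i) The stationary prevalence jumps from nearly $0$ to nearly $1$, and intermediate values have vanishing probability; see Theorem 1.

ii) The threshold is $\epsilon^{-1/(2+\alpha)+o(1)}$, where $\alpha$ is the aspect ratio of the torus; see Theorem 2.

iii) The size, spectral radius and local structure of the network do not determine the threshold; see Corollary 1.

We also show that both phases persist for exponentially long times, with or without outside infection; see Proposition 1. We know of no earlier proof of i) for cooperating viruses on a two-dimensional lattice, or of the shape dependence in ii).

The contours in our proofs are Toom cycles in the sense of Swart et al. (2022). We add a treatment of cycles that wind around the torus, which yields matching upper and lower exponents. Proving a first-order transition by excluding intermediate values goes back to Kotecký and Shlosman (1982). Our sharp-threshold argument was suggested by a power inequality for increasing events (Grimmett, 1999, Theorem 2.38).

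Section 2 defines the model, and Section 3 states the questions and assumptions. Sections 4–6 contain the results, and Section 7 concludes. Proofs are in the Appendix.

*Notation:* We write $\mathbb Z_N=\mathbb Z/N\mathbb Z$. The state in which all agents are healthy is $\mathbf 0$, and the state in which all carry both viruses is $\mathbf 1$. The largest real part of an eigenvalue of a matrix $A$ is $s(A)$.

## 2. The Model

Let $L$ be even. The $n=LW$ agents are the pairs
$$x=(i,j)\in\mathbb Z_L\times\mathbb Z_{2W},\qquad i+j\text{ even}.$$
The neighbors of $x$ are the four agents $(i\pm1,j\pm1)$. This is the square lattice, wrapped along its diagonals. Agent $(i,j)$ lies in *row* $i$ and *column* $\lfloor j/2\rfloor$. A row has $W$ agents, and a column is a zigzag cycle of $L$ agents.

The state $\xi(x)\subseteq\{1,2\}$ is the set of viruses that $x$ carries. Agent $x$ loses virus $m$ at rate $\delta_x^{(m)}$. If it lacks virus $m$, it acquires it at rate
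$$\lambda h+\lambda\sum_y b^{(m)}_{xy}1_{m\in\xi(y)}\times
\begin{cases}1&\text{if }\xi(x)=\emptyset,\\ \epsilon^{(3-m)}&\text{if }\xi(x)=\{3-m\}.\end{cases}\tag{1}$$
For $h=0$ this is the Markov process of Gracy et al. (2022), with infection matrices $B^{(m)}=\lambda[b^{(m)}_{xy}]$ and healing matrices $D^{(m)}=\operatorname{diag}(\delta^{(m)})$. The control parameter $\lambda>0$ is the strength of infection relative to healing.

The term $\lambda h$ is infection from outside, as in Van Mieghem and Cator (2012). Without it the only stationary state is $\mathbf 0$. For $h>0$ the chain is irreducible, and we denote its stationary law by $\pi_\lambda$. The *prevalence* $\rho(\xi)$ is the fraction of agents that carry at least one virus.

## 3. Problem Formulation

### 3.1. Problem Statements

We ask the following questions.

(i) Does the bistability of the mean-field equations persist in the exact process?

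(ii) Is the stationary prevalence discontinuous in $\lambda$ in the limit of large networks?

(iii) Where is the threshold, and which features of the network determine it?

### 3.2. Key Assumptions and Preliminaries

Let $K\ge1$ and $\epsilon>1$. The rates may vary from agent to agent within the following bounds.

**Assumption 1.** We have $\delta^{(m)}_x\in[1/K,K]$, $\epsilon^{(m)}\in[\epsilon,K\epsilon]$ and $b^{(m)}_{xy}\in[0,K]$. Also, $b^{(m)}_{xy}=0$ unless $x$ and $y$ are neighbors.

Put $m_i=1$ for odd $i$ and $m_i=2$ for even $i$.

**Assumption 2.** For every agent $x=(i,j)$ and each $\sigma=\pm1$, the neighbors $y=(i-1,j+\sigma)$ and $y'=(i+1,j+\sigma)$ satisfy
$$b^{(m_i)}_{xy}\ge\frac1K,\qquad b^{(m_i)}_{xy'}\le\frac K\epsilon,\qquad \max\big\{b^{(3-m_i)}_{xy},\,b^{(3-m_i)}_{xy'}\big\}\ge\frac1K.$$

Thus each row receives one virus essentially only from the preceding row. On the other hand, an agent can receive both viruses from its left, and both from its right. In the next two examples, $\delta_x^{(m)}=1$ and $\epsilon^{(1)}=\epsilon^{(2)}=\epsilon$.

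*Example 1 (undirected layers).* Give each edge between rows $i-1$ and $i$, in both directions, weight $1$ for virus $m_i$ and weight $1/\epsilon$ for the other virus. Then $B^{(1)}$ and $B^{(2)}$ are symmetric and irreducible.

*Example 2 (one directed layer).* For both viruses, give weight $1$ to the edges from row $i-1$ to row $i$, and weight $0$ to the reverse edges.

Since $\epsilon^{(m)}\ge1$, the process is monotone in the initial state and in $\lambda$; see Appendix A.1. For $h>0$, the probability $\pi_\lambda(\rho>1/2)$ is therefore continuous and nondecreasing in $\lambda$, with limits $0$ and $1$. Let $\lambda_n$ be a value at which it equals $1/2$.

An *$\alpha$-family* is a sequence of networks with $n\to\infty$ and $L/W\to\alpha\in(0,\infty)$ that satisfy Assumptions 1 and 2 with the same $K$, $\epsilon$ and $h$. We write
$$\gamma=\frac1{2+\alpha}.$$

## 4. Persistence of the Healthy and Endemic Phases

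**Proposition 1.** *Fix $K$, $\alpha$ and $\eta,\theta\in(0,1/4)$. There is $\epsilon_0$ such that the following holds for every $\alpha$-family with $\epsilon\ge\epsilon_0$ and $h\in[0,1]$. Uniformly in $\lambda\in\mathcal J=[\epsilon^{-1/2+\theta},\epsilon^{-\theta}]$,*
$$\sup_{t\le e^L}P_{\mathbf 0}\big(\rho(\xi_t)>\eta\big)\to0,\qquad \sup_{t\le e^W}P_{\mathbf 1}\big(\rho(\xi_t)\le1-\eta\big)\to0.$$

*Proof:* See the Appendix. ∎

Proposition 1 answers Question (i). For large $\epsilon$ we have $s(B^{(m)}-D^{(m)})\le4K\lambda-1/K<0$ on $\mathcal J$, so each virus is far below its own threshold. With $h=0$, the second limit is a counterpart, for the exact process, of the persistence observed by Gracy et al. (2022).

## 5. Discontinuity of the Stationary Prevalence

**Theorem 1.** *Fix $K$, $\alpha$, $\eta\in(0,1/4)$ and $0<\theta\le\eta\alpha\gamma^2/10$. There is $\epsilon_0$ such that the following holds for every $\alpha$-family with $\epsilon\ge\epsilon_0$ and $h\in[\epsilon^{-\theta},1]$. Put $\omega_n=3(\log n)^2/L$. Then, as $n\to\infty$:*

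*i) $\pi_\lambda(\rho\le\eta)\to1$ uniformly in $\lambda\le\lambda_n/(1+\omega_n)$;*

*ii) $\pi_\lambda(\rho>1-\eta)\to1$ uniformly in $\lambda\ge\lambda_n(1+\omega_n)$;*

*iii) $\pi_\lambda(\eta<\rho\le1-\eta)\to0$ uniformly in $\lambda>0$.*

*Proof:* See the Appendix. ∎

Theorem 1 answers Question (ii). Any fixed $h\in(0,1]$ is allowed once $\epsilon$ is large. By Theorem 2 below, $\lambda_n$ stays in a compact subset of $(0,\infty)$. Hence every subsequential limit of the mean stationary prevalence, as a function of $\lambda$, has a jump of size at least $1-2\eta$. At $\lambda_n$ the law is bimodal, with asymptotic mass $1/2$ in each phase.

## 6. Location of the Threshold

**Theorem 2.** *Under the hypotheses of Theorem 1, for all large $n$,*
$$\epsilon^{-\gamma-\theta}\le\lambda_n\le\epsilon^{-\gamma+\theta}.$$

*Proof:* See the Appendix. ∎

The exponent has a simple interpretation. To leave the healthy phase, the process must infect a cycle that meets all $L$ rows, at a cost of about $\lambda$ per row. To leave the endemic phase, it must heal a cut that meets all $W$ columns, at a cost of about $(\epsilon\lambda^2)^{-1}$ per column. The two costs balance when $\lambda^L=(\epsilon\lambda^2)^{-W}$.

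**Corollary 1.** *Use the rates of Example 1 or of Example 2. Fix $h\in(0,1]$, $\eta\in(0,1/4)$ and a sufficiently large $\epsilon$, and let $\lambda=\epsilon^{-1/4}$. The tori with $(L,W)=(2M,2M)$ and $(L,W)=(4M,M)$ have the same number of agents, the same neighborhoods of radius $M-2$, and infection matrices with the same spectral radius. As $M\to\infty$, $\pi_\lambda(\rho>1-\eta)\to1$ on the first and $\pi_\lambda(\rho\le\eta)\to1$ on the second.*

*Proof:* The infection matrices have constant row sums that do not depend on $L$ or $W$. The two values of $\gamma$ are $1/3$ and $1/6$. Apply Theorems 1 and 2 with $\theta$ small. ∎

Theorem 2 and Corollary 1 answer Question (iii).

**Remark 1.** In Example 2 with $h=0$ and $\epsilon>2$, the mean-field equations for spatially uniform states are bistable for $\sqrt{\epsilon-1}/\epsilon<\lambda<1/2$ (Chen et al., 2017), whatever $L$ and $W$ are. As $\alpha$ ranges over $(0,\infty)$, the exponent $\gamma$ ranges over $(0,1/2)$. On a logarithmic scale, the shape alone can therefore place the threshold anywhere inside this interval.

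## 7. Conclusion

Under Assumptions 1 and 2, strongly coupled viruses with a small outside infection rate have a first-order transition in two dimensions. Its position depends on the aspect ratio of the network.

Three problems remain open. We have not shown that $\lambda_n$ converges for homogeneous rates. Our theorems concern stationary laws on large tori with $h>0$, and do not decide whether the extinction transition on the infinite lattice with $h=0$ is continuous. Finally, Assumption 2 excludes the case in which both viruses use all edges equally, where simulations indicate a continuous transition.

## References

Bennett, C. H. and Grinstein, G. (1985). Role of irreversibility in stabilizing complex and nonergodic behavior in locally interacting discrete systems. *Phys. Rev. Lett.*, 55:657–660.

Berman, P. and Simon, J. (1988). Investigations of fault-tolerant networks of computers. In *Proc. 20th ACM Symposium on Theory of Computing*, 66–77.

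Biskup, M. and Chayes, L. (2003). Rigorous analysis of discontinuous phase transitions via mean-field bounds. *Commun. Math. Phys.*, 238:53–93.

Chatterjee, S. and Durrett, R. (2013). A first order phase transition in the threshold $\theta\ge2$ contact process on random $r$-regular graphs and $r$-trees. *Stochastic Process. Appl.*, 123:561–578.

Chen, L., Ghanbarnejad, F., and Brockmann, D. (2017). Fundamental properties of cooperative contagion processes. *New J. Phys.*, 19:103041.

de Oliveira, M. M., dos Santos, R. V., and Dickman, R. (2012). Symbiotic two-species contact process. *Phys. Rev. E*, 86:011121.

Durrett, R. (2026). Discontinuous phase transitions in the one-dimensional pair and triplet creation processes. arXiv:2608.29878.

Durrett, R. and Yao, D. (2020). The symbiotic contact process. *Electron. J. Probab.*, 25.

Gracy, S., Paré, P. E., Liu, J., Sandberg, H., Beck, C. L., Johansson, K. H., and Başar, T. (2022). Modeling and analysis of a coupled SIS bi-virus model. arXiv:2207.11414.

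Grimmett, G. (1999). *Percolation*, 2nd edition. Springer.

Kotecký, R. and Shlosman, S. B. (1982). First-order phase transitions in large entropy lattice models. *Commun. Math. Phys.*, 83:493–515.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Panchariya, C. and Huse, D. A. (2027). Triangular-lattice Toom's rule and the phase transition where it loses bistability. arXiv:2612.41110.

Sampaio Filho, C. I. N. et al. (2018). Symbiotic contact process: Phase transitions, hysteresis cycles, and bistability. *Phys. Rev. E*, 98:062108.

Swart, J. M., Szabó, R., and Toninelli, C. (2022). Peierls bounds from Toom contours. arXiv:2202.10999.

Toom, A. L. (1980). Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*, 549–575. Dekker.

Van Mieghem, P. and Cator, E. (2012). Epidemics in networks with nodal self-infection and the epidemic threshold. *Phys. Rev. E*, 86:016116.

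Van Mieghem, P., Omic, J., and Kooij, R. (2009). Virus spread in networks. *IEEE/ACM Trans. Netw.*, 17:1–14.

## Appendix

Throughout, $K,\alpha,\eta,\theta$ are fixed, $\epsilon$ is large in terms of them, and then $n\to\infty$. We take $\lambda\in\mathcal J$, and terms $o(1)$ are uniform in $\lambda$. Positive constants $c,C$ depend only on $K$ and may change from line to line. Put $\Lambda=(\log\epsilon)^3$.

### A.1. Graphical construction

We drive the process by the following independent Poisson processes of *signals* on $\mathbb R$.

- An *$m$-cure* at $x$ has rate $\delta_x^{(m)}$ and removes virus $m$.
- An *$m$-import* at $x$ has rate $\lambda h$ and adds virus $m$.
- A *plain $m$-arrow* $y\to x$ has rate $\lambda b^{(m)}_{xy}$. It gives virus $m$ to $x$ if $y$ carries it.
- A *boosted $m$-arrow* $y\to x$ has rate $(\epsilon^{(3-m)}-1)\lambda b^{(m)}_{xy}$. It acts in the same way, but only if $x$ carries the other virus.

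This produces the rates (1). Every signal preserves inclusion of states, which gives the monotonicity used in Section 3.2. A healthy agent can be infected only by an import or a plain arrow.

An event is *increasing* if it is preserved by adding imports or arrows and by deleting cures. It is *decreasing* if its complement is increasing. By Harris' inequality, two increasing events are positively correlated, and so are two decreasing events (Last and Penrose, 2017, Theorem 20.4).

Almost surely there are arbitrarily early time intervals with no imports or arrows in which every agent is cured of both viruses. The process can therefore be run from time $-\infty$. This gives the *stationary process*, which is a function of the past signals and has law $\pi_\lambda$.

### A.2. Two marking schemes

Cut time into *slots* $[k\tau,(k+1)\tau)$. A *point* is a pair $(x,k)$. Two points are *adjacent* if their agents are equal or neighbors and their slots differ by at most one. A *walk* is a sequence of successively adjacent points. A set of points is *spread* if it contains no pair $(x,k),(x,k+1)$. Any set of $\nu$ points has a spread subset of size at least $\nu/2$.

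We use two schemes, with the following parameters for a point $((i,j),k)$.

| | $\tau$ | $N$ | $\chi\in\mathbb Z_N$ | $\psi$ | $q$ |
|---|---|---|---|---|---|
| low scheme | $\Lambda$ | $L$ | $-i$ | $k$ | $C\Lambda\lambda$ |
| high scheme | $\Lambda/\lambda$ | $W$ | $\lfloor j/2\rfloor$ | $j\bmod2$ | $C\Lambda^2/(\epsilon\lambda^2)$ |

The level sets of $\chi$ are called *strips*. They are the rows in the low scheme and the columns in the high scheme. In both schemes $q\le\epsilon^{-\theta/2}$.

**Low scheme.** A point $(x,k)$ with $x$ in row $i$ is *faulty* if one of the following occurs.

- In slot $k-1$ or $k$, agent $x$ receives an import, a plain arrow, or a boosted $m_i$-arrow from row $i+1$.
- One half of slot $k-1$ lacks a 1-cure or a 2-cure at $x$.

The point is *marked* if it is faulty or if $x$ is infected at some time in slot $k$.

**High scheme.** Put $w=\Lambda/(\epsilon\lambda)$. Let $w_x=w$ in even rows and $w_x=3w$ in odd rows. Agent $x$ is *weak* at time $t$ if it is not coinfected at $t$, although it has had no cure in $(t-w_x,t]$. A neighbor $y$ is an *$m$-supplier* of $x$ if $b^{(m)}_{xy}\ge1/K$.

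A point $(x,k)$ is *faulty* if one of the following occurs within slots $k-1$ and $k$.

- (F1) Two cures occur at most $4w$ apart. Either both are at $x$, or $x$ is in an even row, one is at $x$, and the other is at a neighbor.
- (F2) For some $m$ and some $m$-supplier $y$, an open interval of length $w$ has no boosted $m$-arrow $y\to x$.
- (F3) For some 1-supplier $y$, slot $k-1$ contains no interval $[u,u+5w]$ that is free of cures at $x$ and its neighbors and has a plain 1-arrow $y\to x$ in $(u+3w,u+4w)$.

The point is *marked* if it is faulty or if $x$ is weak at some time in slot $k$.

In both schemes, whether $(x,k)$ is faulty depends only on the signals received by $x$ and its neighbors in slots $k-1$ and $k$. This event is increasing in the low scheme and decreasing in the high scheme.

**Lemma 1.** *In either scheme the following hold.*

*(a) All points of a given spread set $S$ are faulty with probability at most $q^{|S|}$.*

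*(b) Every marked, non-faulty point $v=(x,k)$, with $x=(i,j)$, has two marked parents $\phi_1(v),\phi_2(v)$ adjacent to it, and no point is its own ancestor. In the low scheme, $\phi_1(v)=(x,k-1)$ and $\phi_2(v)=(y,k-1)$ with $y$ in row $i-1$. In the high scheme, the parents lie in slot $k-1$ or $k$, and their agents have second coordinates $j-1$ and $j+1$, respectively.*

*(c) Suppose the process starts at time $0$ from $\mathbf 0$ (low scheme) or from $\mathbf 1$ (high scheme). Then (b) holds for $k\ge0$ with no parent in a negative slot.*

*Proof for the low scheme.* The imports and arrows in the definition have total rate at most $C\lambda$. A cure is missing with probability at most $4e^{-\Lambda/(2K)}$. Different points of a spread set involve disjoint sets of signals. This gives (a).

Let $(x,k)$ be marked and not faulty. Agent $x$ cannot pass from healthy to infected in slots $k-1$ and $k$, so it is infected throughout slot $k-1$. Suppose both its neighbors in row $i-1$ were healthy throughout that slot. Then $x$ would lose virus $m_i$ in the first half, fail to regain it, and lose the other virus in the second half. This contradiction proves (b). For (c), note that every marked point in slot $0$ is faulty.

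*Proof for the high scheme.* (a) Call $(x,k)$ *exceptional* if (F2) or (F3) holds, or if a neighbor of $x$ has more than $8K\tau$ cures in the two slots. This has probability at most $e^{-c\Lambda}$. For (F2), cover the two slots by $O(\epsilon)$ intervals of length $w/2$. For (F3), use $\lfloor\tau/(5w)\rfloor$ independent trials, each with success probability at least $c\lambda w$. These events have bounded range of dependence. Hence all points of a set $S'$ are exceptional with probability at most $e^{-c\Lambda|S'|}$.

Next, all points of a spread set $S''$ are faulty but not exceptional with probability at most $(C\tau w)^{|S''|}$. To see this, condition on the cures in odd rows. At the points of $S''$ in even rows, (F1) then occurs independently, with probability at most $C\tau w$ whenever the neighbors have at most $8K\tau$ cures each. At the points in odd rows, (F1) is determined by the conditioning, and occurs independently with probability at most $C\tau w$.

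For a partition $S=S'\cup S''$, combine the two bounds using
$$P(A'\cap A'')\le P(A')^{u}P(A'')^{1-u},\qquad u=1/\log\epsilon.$$
We have $e^{-c\Lambda u}\le1/\epsilon\le\tau w$ and $(\tau w)^{-u}\le e$. Summing over the $2^{|S|}$ partitions gives (a), since $\tau w=\Lambda^2/(\epsilon\lambda^2)$.

For (b) and (c) we first prove the following statement.

> $(*)$ Let $(x,k)$ be non-faulty and let $t$ be in slot $k$. Suppose $x$ is coinfected at a time $u_0\in[(k-1)\tau+3w,t]$. For $m=1,2$, let $y_m$ be an $m$-supplier that is not weak during $(u_0,t)$, with $(y_m,k)$ non-faulty. Then $x$ is not weak at $t$.

Suppose $x$ is weak at $t$. Consider an $m$-cure at $x$ at a time $u\in(u_0,t]$, with $x$ coinfected just before it. Weakness at $t$ gives $u+w_x\le t$. By (F1), $x$ has no further cure up to time $u+w_x$.

If $x$ is in an even row, then $y_m$ has no cure in $[u-3w,u+w]$, so it is coinfected during $(u,u+w)$. If $x$ is in an odd row, then $y_m$ is in an even row and has at most one cure in $[u-w,u+3w]$. It is then coinfected on a subinterval of $(u,u+3w)$ of length $w$.

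In both cases, (F2) shows that $x$ regains virus $m$ before time $u+w_x$. By induction over its cures, $x$ is coinfected at $t$. This contradiction proves $(*)$.

(b) Let $t$ be the first time in slot $k$ at which $x$ is weak, and fix $\sigma=\pm1$. By Assumption 2 there are suppliers $y_1,y_2$, possibly equal, with second coordinate $j+\sigma$. We claim that for some $m$, either $(y_m,k-1)$ is marked, or $(y_m,k)$ is faulty, or $y_m$ is weak in slot $k$ before time $t$.

Suppose not. As (F3) does not occur, there is an interval $[u,u+5w]$ as described there for $y_1$. Both suppliers are coinfected on $[u+3w,u+5w]$. So $x$ receives virus 1 by time $u+4w$ and, by (F2), virus 2 by time $u+5w$. Now $(*)$ contradicts the choice of $t$.

The claim provides a parent on each side. Each parent is in an earlier slot, or is faulty, or becomes weak strictly earlier. So no point is its own ancestor.

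(c) For $k=0$, apply $(*)$ with $u_0=0$. ∎

### A.3. Contours

Each point is adjacent to 15 points, including itself. By Lemma 1(a), for a given point $v$ and $\ell\ge1$,
$$P\big(\text{a walk of at most }65\ell\text{ steps from }v\text{ visits a spread set of }\ell\text{ faulty points}\big)\le\bar q^{\,\ell},\tag{2}$$
where $\bar q=2\cdot30^{65}q$. We take $\epsilon$ so large that $\bar q\le\min\{\eta/8,10^{-3}\}$.

Let $D_\ell(v)$ be the event in (2) with $10\ell$ in place of $65\ell$. We need three further notions.

- A point $v$ in slot $k$ is *explained* if $D_\ell(v)$ occurs for some $\ell\ge1$, using faulty points in slots at most $k$.
- $E_k$ is the event that $D_\ell(v)$ occurs for some $v$ in slot $k$ and some $\ell\ge N$. By (2), $P(E_k)\le2n\bar q^{\,N}$.
- For a strip and a slot $k$, let $F$ be the following event. There is no $\ell\ge1$ and no $v$ in slot $k$, within $10\ell$ strips of the given strip, such that $D_\ell(v)$ occurs using faulty points in slots at least $k$.

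Slot $k$ is a *reset* if some strip has no marked point in slot $k$ and satisfies $F$.

On $F$, the strip has no faulty point in slot $k$. By Harris' inequality and the count behind (2),
$$P(F)\ge\exp\Big(-\frac{2n}N\sum_{\ell\ge1}(20\ell+1)\bar q^{\,\ell}\Big)\ge e^{-n/N}.\tag{3}$$

**Lemma 2.** *Suppose that either (a) the process starts as in Lemma 1(c) and $k\ge0$, or (b) slot $0$ is a reset and $k\ge10N$. If none of $E_0,\dots,E_k$ occurs, then every marked point in slot $k$ is explained.*

*Proof.* Let $v$ be a marked point in slot $k$. Build a binary tree from $v$ by repeatedly taking parents, and stop at faulty points. In case (b), also stop at all points in slot $0$, and call these leaves *initial*. The tree is finite. The same point may label several of its vertices.

At each branching, list the leaves below $\phi_2$ before those below $\phi_1$. Consecutive leaves are joined in the tree by a *hop*. It runs from $\phi_1^{r_1}\phi_2(u)$ through a vertex $u$ to $\phi_2^{r_2}\phi_1(u)$, for some $r_1,r_2\ge0$, and has $r_1+r_2+2$ steps. A *closing hop* of $r_1+r_2$ steps runs from the last leaf $\phi_1^{r_1}(v)$ through $v$ to the first leaf $\phi_2^{r_2}(v)$.

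Lift $\chi$ to $\mathbb Z$ along walks, and write $\Delta$ for increments. Every hop satisfies
$$\Delta\chi\ge-1,\qquad\text{number of steps}\le4+2\Delta\chi+\Delta\psi.\tag{4}$$
Indeed, for an ordinary hop in the low scheme, $\Delta\chi=r_2-1$ and $\Delta\psi=r_1-r_2$. In the high scheme, $2\Delta\chi+\Delta\psi=\Delta j=r_1+r_2-2$. For the closing hop, the corresponding values are $r_2$, $r_1-r_2$ and $r_1+r_2$.

Together the hops traverse each edge of the tree once in each direction, so their increments $\Delta\chi$ sum to zero. Split this closed sequence of hops at repeated leaves, until every piece is a closed sequence whose leaves are distinct points. Either some piece has $\Delta\chi<0$, or all pieces have $\Delta\chi=0$. We can thus choose a piece $\Gamma$ that has $\Delta\chi<0$, or has $\Delta\chi=0$ and passes through $v$.

*Case 1: $\Gamma$ has no initial leaf.* Its $\nu$ leaves are distinct faulty points, and by (4) it has at most $4\nu$ steps. If $\Delta\chi=0$, then $v$ is explained, with $\ell=\lceil\nu/2\rceil$.

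Otherwise $\Delta\chi\le-N$. As a hop lowers $\chi$ by at most one, every strip contains a leaf. So the leaves contain a spread set of size $\ell=\max\{N,\lceil\nu/2\rceil\}$. One of $E_0,\dots,E_k$ then occurs, contrary to the hypothesis.

*Case 2: $\Gamma$ has initial leaves.* Let $\chi\equiv0$ be the strip of the reset. It contains no initial leaf. Cut $\Gamma$ into arcs at its initial leaves. By (4), an arc with $\nu$ faulty leaves has at most $4\nu+5+2\Delta\chi$ steps.

Suppose an arc starts above a multiple of $N$ and ends below it. Then $\Delta\chi\le-2$, and the arc has a leaf in the strip, which must be faulty. It has at most $4\nu+1\le10\lceil\nu/2\rceil$ steps. This contradicts $F$.

Hence $\lfloor\chi/N\rfloor$ never decreases from one initial leaf to the next. It follows that $\Gamma$ has $\Delta\chi=0$, that it passes through $v$, and that each arc has $\Delta\chi\le N-2$.

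The arc through $v$ has at least $2k\ge20N$ steps and at most $4\nu+2N+1$. So $\nu\ge4N$, and the arc has at most $5\nu$ steps. This forces $E_0$, again contrary to the hypothesis. ∎

**Lemma 3.** *With probability $1-o(1)$, at most a fraction $\eta/2$ of the points in a given slot are explained.*

*Proof.* By (2), with probability $1-o(1)$ no $D_\ell(v)$ with $\ell>\log n$ occurs in the slot. The events $\bigcup_{\ell\le\log n}D_\ell(v)$ have probability at most $2\bar q\le\eta/4$. They are independent for agents at distance greater than $20\log n+2$. Apply Chebyshev's inequality. ∎

Lemma 3 has two consequences. Suppose all marked points in the slot containing $t$ are explained. Then, outside an event of probability $o(1)$,
$$\rho(\xi_t)\le\eta\ \text{ in the low scheme},\qquad\rho(\xi_t)>1-\eta\ \text{ in the high scheme}.\tag{5}$$
For the second statement, note that a healthy agent is either weak or has had a cure in the last $3w$ time units. The latter events are independent and have probability at most $6Kw\le\eta/4$. Almost surely, (5) also holds at the right endpoint of the slot.

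**Proof of Proposition 1.** The time $t\le e^N$ lies in a slot $k\le e^N$. The probability that one of $E_0,\dots,E_k$ occurs is at most $(e^N+1)2n\bar q^{\,N}=o(1)$. Apply Lemma 2(a) and (5). ∎

### A.4. The stationary process

From now on $h\in[\epsilon^{-\theta},1]$ and the process is stationary. Let $U$ be the event that some marked point in slots $-L,\dots,-1$ is not explained. It depends only on the signals before time $0$. We write $U_{\rm low}$ and $U_{\rm high}$ for the two schemes.

**Lemma 4.** *For large $n$ and every $\bar\rho\in[0,1]$,*
$$P\big(U_{\rm low},\ \rho(\xi_0)\le\bar\rho\big)\le n^2(C\Lambda\lambda)^L\,C^W(\epsilon\lambda^2)^{\bar\rho W},\tag{6}$$
$$P(U_{\rm high})\le n^2\Big(\frac{C\Lambda^2}{\epsilon\lambda^2}\Big)^W\Big(\frac C{\lambda h}\Big)^L.\tag{7}$$

*Proof.* Let $A$ be a set of states and let $k_0\ge1$ be independent of $n$. Suppose that slot $k_0$ is a reset with conditional probability at least $r$, given any past with $\xi_0\in A$. We first show that
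$$P(U,\ \xi_0\in A)\le n^2\bar q^{\,N}/r.\tag{8}$$

Let $Z_0$ be the event that $U$ occurs, $\xi_0\in A$, and slot $k_0$ is a reset. Let $Z_k$ be its translate by $k$ slots, and put $k_1=k_0+10N+L$. If $Z_k$ and $Z_{k'}$ occur with $k'\ge k+k_1$, then Lemma 2(b) gives an event $E_{k''}$ with $k\le k''<k'$. For every $M\ge1$ we therefore have
$$\sum_{p=0}^{M}1_{Z_{pk_1}}\le1+\sum_{k=0}^{Mk_1-1}1_{E_k}.$$
Take expectations and let $M\to\infty$. This gives $P(Z_0)\le k_1P(E_0)\le n^2\bar q^{\,N}$. Since $P(Z_0)\ge rP(U,\ \xi_0\in A)$, we obtain (8). It remains to find $r$.

*Low scheme.* Take $A=\{\rho\le\bar\rho\}$ and $k_0=\lceil1/(\lambda\tau)\rceil$, so that $1/\lambda\le k_0\tau\le2/\lambda$. Choose a row with at most $\bar\rho W$ infected agents at time $0$. During $[0,k_0\tau]$, require the following.

- The row receives no import and no plain arrow.
- Each initially infected agent of the row has a subinterval with cures of both types and no incoming boosted arrow.

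The first requirement has probability at least $e^{-CW}$. For the second, each agent has $\lfloor\epsilon\rfloor$ disjoint intervals of length $1/(\epsilon\lambda)$. Each of them succeeds with probability at least $c(\epsilon\lambda)^{-2}$. So each agent succeeds with probability at least $c/(\epsilon\lambda^2)$, independently.

The row is then healthy at time $k_0\tau$. On $F$ it has no marked point in slot $k_0$. All these events are decreasing, so Harris' inequality and (3) give $r\ge C^{-W}(\epsilon\lambda^2)^{-\bar\rho W}$. This proves (6).

*High scheme.* Let $A$ be the set of all states and let $k_0=1$. Write $x_i=(i,i\bmod2)$ for the agents of column $0$. During $[\tau-1,\tau]$, require the following.

- The column has no cure.
- Each $x_i$ receives an $m_{i+1}$-import in the first half of the interval.
- Each $x_i$ receives a boosted $m_i$-arrow from $x_{i-1}$ in the second half.

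This increasing event has probability at least $(c\lambda h)^L$, and it makes the whole column coinfected at time $\tau$.

By Assumption 2, each $x_i$ has suppliers of both viruses inside the column. On $F$ the column has no faulty point in slot $1$. Applying $(*)$ with $u_0=\tau$, at the first time at which one of its agents would be weak, shows that none is weak in slot $1$. Harris' inequality and (3) give $r\ge(c\lambda h)^L$, which proves (7). ∎

Write $\lambda=\epsilon^{-\zeta}$. The right side of (6) tends to zero if $\alpha\zeta-\bar\rho(1-2\zeta)$ exceeds a fixed positive number and $\epsilon$ is large. The same holds for (7) with the exponent $(1-2\zeta)-\alpha(\zeta+\theta)$.

**Proof of Theorem 2.** At $\zeta=\gamma+\theta$ and $\bar\rho=1$, the first exponent equals $(2+\alpha)\theta$. So $P(U_{\rm low})\to0$, and (5) gives $\pi_\lambda(\rho\le\eta)\to1$.

At $\zeta=\gamma-\theta$, the second exponent equals $2\theta$. So $P(U_{\rm high})\to0$, and (5) gives $\pi_\lambda(\rho>1-\eta)\to1$. Monotonicity in $\lambda$ places $\lambda_n$ between these two values. ∎

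Let $\mathcal I=[\epsilon^{-\gamma-2\theta},\epsilon^{-\gamma+2\theta}]$, which is contained in $\mathcal J$. For $\lambda\in\mathcal I$ and $\bar\rho=1-\eta$, the first exponent is at least
$$-2\theta/\gamma+\eta(\alpha\gamma-4\theta)\ge\eta\alpha\gamma/2.$$
Therefore
$$P\big(U_{\rm low},\ \rho(\xi_0)\le1-\eta\big)\to0\quad\text{uniformly in }\lambda\in\mathcal I.\tag{9}$$

### A.5. Sharpness

In this section we use the low scheme. An *infection path* moves forward in time, jumps only between neighbors, and always occupies an infected agent. Put $T=L\tau$. Let $Q$ be the event that no infection path leads from time $-T$ to time $0$.

**Lemma 5.** *Uniformly in $\lambda\in\mathcal I$, we have $\pi_\lambda(\rho\le1-\eta)\le P(Q)+o(1)$.*

*Proof.* By (9) it suffices to show that $P(U_{\rm low}^c\cap Q^c)\to0$. On this event there is a walk from slot $-1$ to slot $-L$ all of whose points are explained. For each such point $v$, choose $\ell(v)$ such that $D_{\ell(v)}(v)$ occurs. Consider the ball of radius $10\ell(v)+1$ about $v$ in the adjacency metric.

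Select disjoint balls greedily, in order of decreasing radius. The selected balls, with their radii doubled, cover the walk. Among them is a chain of distinct balls whose doubles successively meet or are adjacent and lead from slot $-1$ to slot $-L$.

Let $\ell$ be the sum of $\ell(v)$ over this chain. A walk of at most $45\ell$ steps leads from slot $-1$ through the centers to slot $-L$. In particular, $\ell\ge L/50$.

At each center, insert the walk given by $D_{\ell(v)}(v)$ and its reversal. The resulting walk has at most $65\ell$ steps. Because the balls are disjoint, it visits a spread set of $\ell$ faulty points. By (2), the probability of this is at most $2n\bar q^{\,L/50}$. ∎

**Lemma 6.** *Uniformly over $\lambda,\lambda'\in\mathcal I$ with $\lambda'=(1+\omega_n)\lambda$,*
$$\pi_\lambda(\rho>\eta)\;\pi_{\lambda'}(\rho\le1-\eta)^2\to0.$$

*Proof.* Let $P_t$ and $\mathcal G_\lambda$ be the semigroup and generator at parameter $\lambda$. Put
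$$g=1_{\rho>\eta},\qquad p=\pi_\lambda(g),\qquad t_1=e^L,\qquad\kappa=\frac{\log n}L,$$
and define
$$f=\frac1{t_1}\int_0^{t_1}P_tg\,dt,\qquad V(\xi)=1+\int_0^\infty\big(P_tf(\xi)-P_tf(\mathbf 0)\big)\,dt.$$
The function $V$ is increasing, $V\ge1$, and $\mathcal G_\lambda V=p-f$. By Proposition 1, $f(\mathbf 0)\to0$.

*Step 1: comparison of generators.* Let $\xi\to\xi'$ be a transition, and write $V,V'$ for the two values of $V$. Cures have total rate at most $2Kn$. So the infection terms of $\mathcal G_\lambda V(\xi)$, which are nonnegative, sum to at most $1+2KnV$. Each infection has rate at least $\lambda h$. Hence $V'\le n^2V$ for large $n$.

For an infection, concavity gives
$$V'^{\,1-\kappa}-V^{1-\kappa}\ge(1-\kappa)n^{-2\kappa}V^{-\kappa}(V'-V).$$
For a cure we have $V'\le V$, and so
$$V'^{\,1-\kappa}-V^{1-\kappa}\ge V^{-\kappa}(V'-V).$$
Passing from $\lambda$ to $\lambda'$ multiplies every infection rate by $1+\omega_n$, which is at least $n^{2\kappa}/(1-\kappa)$ for large $n$. Therefore $\mathcal G_{\lambda'}V^{1-\kappa}\ge V^{-\kappa}(p-f)$. Integrating against $\pi_{\lambda'}$ gives
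$$p\,\pi_{\lambda'}(V^{-\kappa})\le\pi_{\lambda'}(fV^{-\kappa}).\tag{10}$$

*Step 2: the right side of (10).* Fix $\xi$ and let $d(t)=P_tg(\xi)-P_tg(\mathbf 0)\in[0,1]$. Its average over $[0,t_1]$ is $\bar d=f(\xi)-f(\mathbf 0)$. We have
$$V(\xi)\ge\frac1{t_1}\int_0^{t_1}t\,d(t)\,dt\ge\frac{t_1\bar d^{\,2}}2.$$
Since $\kappa\le1/2$ and $t_1^{\kappa}=n$, it follows that
$$fV^{-\kappa}\le f(\mathbf 0)+(2/t_1)^\kappa\le f(\mathbf 0)+2/n=o(1).$$

*Step 3: the left side of (10).* Consider the stationary process at parameter $\lambda'$. Let $t_*$ be the supremum of the times reached by infection paths from time $0$, with $t_*=0$ if there are none. Thin its imports and arrows after time $0$ to drive two processes at parameter $\lambda$, started from $\xi_0$ and from $\mathbf 0$.

An agent can come to differ in these two processes only through an arrow from an agent that already differs. Every differing agent is infected in the stationary process. So the two processes agree after time $t_*$, and
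$$V(\xi_0)\le1+E[t_*\mid\xi_0].$$

If the translate of $Q$ to time $kT$ occurs, with $k\ge1$, then $t_*\le kT$. Kac's lemma states that the return time to an event under a measure-preserving map has integral at most one over that event. Hence $E[t_*;Q]\le T$. As $Q$ depends only on the past,
$$E[V(\xi_0);Q]\le P(Q)+T.$$
Jensen's inequality now gives
$$\pi_{\lambda'}(V^{-\kappa})\ge P(Q)\Big(1+\frac T{P(Q)}\Big)^{-\kappa}\ge P(Q)^2(1+T)^{-\kappa}.$$

Since $(1+T)^{-\kappa}\to1$, inequality (10) yields $p\,P(Q)^2\to0$. Lemma 5 at parameter $\lambda'$ completes the proof. ∎

**Proof of Theorem 1.** By Theorem 2, the numbers $\lambda_n$ and $\lambda_n(1+\omega_n)^{\pm1}$ lie in $\mathcal I$ for large $n$. By the definition of $\lambda_n$, both $\pi_{\lambda_n}(\rho>\eta)$ and $\pi_{\lambda_n}(\rho\le1-\eta)$ are at least $1/2$.

Lemma 6 with $\lambda'=\lambda_n$ gives i) at $\lambda=\lambda_n/(1+\omega_n)$. Lemma 6 with $\lambda=\lambda_n$ gives ii) at $\lambda_n(1+\omega_n)$. Monotonicity extends both statements to the full ranges.

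For $\lambda\in\mathcal I$, statement iii) follows from (9) on $U_{\rm low}$ and from (5) on its complement. For $\lambda\notin\mathcal I$, it follows from i) and ii). ∎
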